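# The Competition Complexity of Combinatorial Prophet Secretary

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezra and Garbuz showed that an online algorithm selecting one reward from a randomly ordered sequence needs $\Theta(\sqrt{\ln(1/\epsilon)})$ independent copies of each reward to collect a $(1-\epsilon)$ fraction of what a prophet collects from one copy. We determine this competition complexity in the standard combinatorial versions of the problem. The distributions are known and independent, the order is uniformly random, and the algorithm's computation is unrestricted.

There are three rates. For selection in an arbitrary matroid, $\Theta(\sqrt{\ln(1/\epsilon)})$ remains the answer, with no dependence on the rank, and posted prices attain it. For welfare maximization with gross substitutes buyers, the answer is $\Theta\big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\big)$, and the lower bound already holds for unweighted bipartite matching. For submodular or XOS buyers, the answer is $\Theta(\ln(1/\epsilon))$, and the lower bound already holds for two submodular buyers.

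## 1 Introduction

Bulow and Klemperer [8] showed that a slightly larger market can be worth more than a better auction. Their theorem began the study of *competition complexity*: how much extra demand does a restricted mechanism need to catch up with an unrestricted one? For a seller who must serve buyers as they come, the measure is the number $k$ of independent copies of each buyer needed to collect a $(1-\epsilon)$ fraction of the offline optimum of the original market.

For a single item, $\Theta(\ln\ln(1/\epsilon))$ copies are necessary and sufficient when the buyers are i.i.d. [7], or when the copies of the market arrive in consecutive blocks [6]. Ezra and Garbuz [14] considered the prophet secretary model, in which all copies arrive in a uniformly random order. They found that this model is harder and that it rewards adaptivity. A single threshold needs $\Theta(\ln(1/\epsilon))$ copies, time-based thresholds need $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$, and general algorithms need $\Theta(\sqrt{\ln(1/\epsilon)})$.

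Most markets have many goods. Brustle et al. [6] prove an $O(\ln(1/\epsilon))$ bound for XOS buyers arriving in blocks, and raise the question for matroids and matchings. We ask what competition can do in these markets under random arrivals, where we know of no earlier bounds. In particular, when does the faster convergence found in [14] survive?

### 1.1 Our Contribution

We give tight bounds for three nested families of problems that each contain the single-item problem. All entries below concern general online algorithms.

| Setting (random order) | Competition complexity | |
|---|---|---|
| Submodular or XOS buyers | $\Theta(\ln(1/\epsilon))$ | Theorem 3.1 |
| Bipartite matching, unit-demand or gross substitutes buyers | $\Theta\big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\big)$ | Theorem 4.1 |
| Matroids | $\Theta(\sqrt{\ln(1/\epsilon)})$ | Theorem 5.1 |
| Single item | $\Theta(\sqrt{\ln(1/\epsilon)})$ | [14] |

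The constants are absolute, and we do not optimize them. The matroid lower bound is the single-item bound of [14]. The other bounds in the first three rows are proved here. Our algorithms use exact expectations and quantiles, and we make no claim about their running time.

**Implications of our results.** The main theorem of [14] holds for every matroid: for this measure, rank one is the worst case up to a constant factor. It fails once the seller must also decide which item each buyer gets, even if all values are $0$ or $1$.

Gross substitutes buyers still allow the loss to decay faster than any exponential in $k$, whereas submodular buyers do not. Thus the three rates that separate classes of algorithms in [14] also separate classes of markets.

### 1.2 Our Techniques

The analysis of [14] compares the quantiles of the algorithm's value with those of the prophet's value. We work instead with the *gain from competition*, the amount by which a constant number of copies raises the offline optimum.

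We give each item or element a reserve price, equal to a low quantile of its marginal value. The value above the reserves is then bounded by a controlled multiple of the gain from competition. An opening phase collects nearly all of this value, and the gain pays for the remainder. What is left is to sell everything at the reserve prices, and the probability of failing to do so determines the rate.

**Gross substitutes.** Each buyer lists the items that she would win in several simulated markets. Every item appears on many lists, so the task is to resolve conflicts online. Some of the buyers use coin tosses to reduce the unclaimed items to a subset of a sparse set with *independent* membership. The other buyers claim that set greedily. An item that survives them must have been blocked by many disjoint sets, which the BK inequality makes very unlikely.

**Matroids.** Here the loss must be $e^{-\Omega(k^2)}$, while all copies of an element arrive early with probability $e^{-O(k)}$. Such elements cannot be ignored, but accepting all of them may block much better ones. We accept an early copy if it has a reasonable chance of being needed, given the current selection. The algorithm never uses a rejected value again. As a result, even after conditioning on its selection, the other elements remain independent and dominate a constant fraction of $k$ fresh copies. This bounds the probability that a rejection was a mistake.

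### 1.3 Further Related Work

**Competition complexity.** Variants of the online question have been studied for correlated rewards [15], for cost minimization [2], and for multi-unit i.i.d. markets [21].

**Prophet secretary.** The model is due to Esfandiari et al. [12]. Ehsani et al. [10] obtained the ratio $1-1/e$ for matroids and for XOS buyers. Esfandiari and Hajiaghayi [11] recently showed that this ratio is optimal for XOS buyers and can be beaten for matroids. These results concern $k=1$.

**Tools from earlier work.** Our matroid prices combine those of Kleinberg and Weinberg [20] with the time discounting of [10]. Placing an arriving buyer in a simulated market is a standard device; see [13]. Unions of sampled optima are used as sparsifiers in [3], and [1] studies local sparsification under vertex arrivals.

Lemma 4.3 is a form of online correlated selection, which is known for rounds that choose a single item [5, 17]. Its ordering step adapts a contention resolution scheme of [9]. The coloring argument in Lemma 3.2 follows the idea of Naor's lower bound for ring coloring [25].

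### 1.4 Organization

Section 2 gives the model and known facts. Sections 3, 4 and 5 treat XOS buyers, gross substitutes buyers and matroids, respectively.

## 2 Model

**Auctions.** There is a finite set $J$ of items, and there are $n$ buyers. Buyer $i$ independently draws a monotone valuation $v_i:2^J\to\mathbb R_{\ge0}$ from a known distribution $F_i$, with $v_i(\emptyset)=0$ and $\mathbb E[v_i(J)]<\infty$. Each buyer has $k$ independent copies, which are separate buyers. When a copy arrives, the algorithm sees her identity and valuation and irrevocably gives her a set of unsold items. The objective is welfare.

We write $v(j\mid S)=v(S+j)-v(S)$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. A valuation is *XOS* if it is a maximum of nonnegative additive functions, and *unit-demand* if $v(S)=\max_{j\in S}v(\{j\})$. It is *gross substitutes* (GS) if, whenever some prices rise, the items of any demanded bundle whose prices did not change remain together in some demanded bundle. Unit-demand valuations are GS, GS valuations are submodular, and submodular valuations are XOS [18, 22]. Unweighted bipartite matching is the unit-demand case with values in $\{0,1\}$.

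**Matroids.** There is a known matroid on $[n]$, which we may assume has no loops. Element $i$ has an independent value $V_i\ge0$ with known distribution $F_i$ and finite mean. Each element has $k$ independent copies, and each copy is irrevocably accepted or rejected on arrival. At most one copy of each element may be accepted, and the accepted elements must be independent. The objective is the total accepted value.

**Competition complexity.** In both settings the $nk$ copies arrive in a uniformly random order. Let $\mathrm{OPT}_\ell$ be the expected offline optimum with $\ell$ copies. It is nondecreasing in $\ell$ and is at most $\ell\cdot\mathrm{OPT}_1$.

**Definition 2.1.** The $(1-\epsilon)$-competition complexity of a family of instances is the least $k$ such that every instance in the family has an online algorithm on $k$ copies with $\mathbb E[\mathrm{ALG}]\ge(1-\epsilon)\mathrm{OPT}_1$.

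Asymptotic statements refer to $\epsilon\to0$.

**Continuous time.** As in [14], we generate the order by giving each copy an independent uniform arrival time in $[0,1]$. An algorithm can simulate these times. We number the copies of $i$ in order of arrival; their values remain i.i.d. and independent of all times.

Let $N_i(t)$ count the copies of $i$ that arrive strictly before $t$. Given the past, the next copy arrives with intensity $(k-N_i(t))/(1-t)$ and has a fresh value. For even $k$, a union bound gives
$$\Pr[N_i(t)\ge k/2]\le \binom{k}{k/2}t^{k/2}\le(4t)^{k/2}.\tag{1}$$

**Probability tools.** The $p$-quantile of a random variable $X\ge0$ is $\theta=\min\{x:\Pr[X\le x]\ge p\}$. If $0<p\le1/2$ and $Y$ is independent of $X$, then
$$\Pr[X<\theta]\le p,\qquad \theta\le2\,\mathbb E[X],\qquad \mathbb E[(Y-\theta)^+]\le\tfrac1p\,\mathbb E[(Y-X)^+].\tag{2}$$
The last inequality follows by restricting the right side to the event $X\le\theta$.

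**Theorem 2.1 (BK inequality [4]).** Let $U$ contain each element of a finite set independently with the same probability, and let $\mathcal E_1,\dots,\mathcal E_N$ be upward-closed families of subsets. The probability that $U$ contains pairwise disjoint sets $X_1\in\mathcal E_1,\dots,X_N\in\mathcal E_N$ is at most $\prod_r\Pr[U\in\mathcal E_r]$.

### 2.1 Preliminaries

We use two facts about GS valuations.

- **(G1)** [18, 19] For every optimal allocation $(B_a)$ of all items among GS buyers, there are prices $p\ge0$ such that each $B_a$ maximizes $v_a(S)-p(S)$.
- **(G2)** [16], [23, Remark 3.3 and Theorem 3.7] If $v$ is GS and $|X|<|Y|$, then some $j\in Y\setminus X$ satisfies $v(j\mid X)\ge v(j\mid Y-j)$.

For a matroid with rank function $r$, write $r(S\mid A)=r(S\cup A)-r(A)$. For weights $w\ge0$, write $\{w\ge x\}$ for $\{e:w_e\ge x\}$. By the greedy algorithm, the largest weight that can be added to an independent set $A$ is
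$$\mathrm{opt}(w\mid A)=\int_0^\infty r(\{w\ge x\}\mid A)\,dx.$$
For $i\notin\mathrm{span}(A)$, define
$$c_i(w\mid A)=\mathrm{opt}(w\mid A)-\mathrm{opt}(w\mid A+i)=\max\{x:i\in\mathrm{span}(A\cup\{w\ge x\})\}.$$
This quantity is nondecreasing in $w$ and is at least $w_i$. We omit $A$ when it is empty. The integral formula gives two standard facts; see [20].

- **(M1)** Raising $w_i$ to $\max\{w_i,v\}$ increases $\mathrm{opt}(w)$ by $(v-c_i(w))^+$.
- **(M2)** If $B$ is disjoint from $A$ and $A\cup B$ is independent, then $\sum_{i\in B}c_i(w\mid A)\le\mathrm{opt}(w\mid A)$. Indeed, $A\cup S$ spans at most $r(S\mid A)$ elements of $B$.

## 3 Submodular and XOS Buyers

**Theorem 3.1.** The $(1-\epsilon)$-competition complexity is $\Theta(\ln(1/\epsilon))$ both for submodular buyers and for XOS buyers.

### 3.1 XOS Buyers: Algorithm

We state the guarantee with reserve prices, since it will also be the opening phase in Section 4.

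**Lemma 3.1.** Let the buyers be XOS and let $k$ be even. Fix $\ell\in\mathbb N$, $t_0\in(0,1)$ and $\theta\in\mathbb R_{\ge0}^J$, and suppose that
$$\gamma:=e^{-kt_0/(2\ell)}+k(4t_0)^{k/2}\le1.$$
There is an online procedure that sells only before time $t_0$, and only to the first $k/2$ copies of each buyer, whose welfare $X$ and set $T$ of sold items satisfy
$$\mathbb E[X-\theta(T)]\ge(1-\gamma)(\mathrm{OPT}_\ell-\theta(J)).$$

*Proof.* For each realization of the market with $\ell$ copies, fix an optimal allocation of all items and an additive function supporting each bundle. Let $q_j$ be the resulting weight of item $j$. Then $\sum_j\mathbb E[q_j]=\mathrm{OPT}_\ell$, and a buyer values any subset $S$ of her bundle at least $q(S)$.

A copy of $i$ arriving at time $t<t_0$ with $N_i(t)<k/2$ is *activated* with probability $\frac{(k/2)(1-t)}{k-N_i(t)}\le1$. So activated copies of $i$ have intensity $k/2$ while $N_i(t)<k/2$. An activated copy takes the place of a uniformly random one of the $\ell$ copies of $i$ in an otherwise freshly sampled market. She requests the items of her bundle with $q_j\ge\theta_j$ and receives those that are unsold.

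Fix $j$, and let $\lambda=k/(2\ell)$. Since $j$ has one owner in the simulated market, requests for $j$ have total intensity at most $\lambda$. Hence $j$ is unsold at time $t$ with probability at least $e^{-\lambda t}$.

Let $g_{ij}=\mathbb E[(q_j-\theta_j)^+\mathbf 1[j\text{ goes to a copy of }i]]$. The expected contribution of $j$ to $X-\theta(T)$ is at least
$$\int_0^{t_0}\sum_i\lambda g_{ij}\Pr[j\text{ unsold at }t,\ N_i(t)<k/2]\,dt\ \ge\ \sum_ig_{ij}\int_0^{t_0}\lambda\big(e^{-\lambda t}-(4t_0)^{k/2}\big)\,dt,$$
where we used (1). This is at least $(1-\gamma)\mathbb E[(q_j-\theta_j)^+]$. Summing over $j$ proves the lemma. ∎

Taking $\ell=1$, $t_0=1/16$ and $\theta=0$ gives relative loss at most $e^{-k/32}+k2^{-k}$. This proves the upper bound in Theorem 3.1.

### 3.2 Submodular Buyers: Hardness

**Lemma 3.2.** For every $k$ there is an instance with two submodular buyers on which every online algorithm with $k$ copies loses at least an $e^{-O(k)}$ fraction of $\mathrm{OPT}_1$.

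*Proof.* Let $K=k+1$, $\rho=4^{-K}/(4K)$ and $d=2/\rho$. The items are the pairs in $[d]^2$. For a set $S$ of items, let $e(S)$ count the triples $(a,b,c)\in[d]^3$ with $(a,b),(b,c)\in S$.

The first buyer has the deterministic valuation
$$v_1(S)=|S|-\frac{e(S)}{2d}.$$
It is submodular because $e$ is supermodular, and monotone because each item takes part in at most $2d$ triples. The second buyer draws $\sigma\in\{0,1\}^d$ uniformly and has $v_2(S)=|S\setminus H_\sigma|$, where $H_\sigma=\{(a,b):\sigma_a=0,\ \sigma_b=1\}$. Since $e(H_\sigma)=0$, the prophet always obtains $d^2$. No allocation, to any number of copies, obtains more.

We claim that every partition $S_0,\dots,S_k$ of the items satisfies
$$\sum_{r=0}^k e(S_r)\ge\rho d^3.\tag{3}$$
View the parts as $K$ colors, and let $\zeta=2^{-K}/(2K)$. Let $C(a)$ be the set of colors used by at least $\zeta d$ of the pairs $(a,\cdot)$. Draw $a,b,c$ independently and uniformly.

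We have $C(a)=C(b)$ with probability at least $2^{-K}$. The color of $(a,b)$ lies outside $C(a)$ with probability at most $K\zeta=2^{-K}/2$. So it lies in $C(b)$ with probability at least $2^{-K}/2$, and in that case $(b,c)$ has the same color with probability at least $\zeta$. This proves (3).

With probability $\binom{2k}{k}^{-1}\ge4^{-k}$, all copies of the first buyer come first. Suppose they receive $S_1,\dots,S_k$ and leave $S_0$. Each $(a,b)\in S_0$ with $a\ne b$ is worthless to all copies of the second buyer with probability $4^{-k}$. The conditional expected loss is therefore at least
$$\sum_{r=1}^k\frac{e(S_r)}{2d}+4^{-k}(|S_0|-d)\ \ge\ 4^{-k}\Big(\sum_{r=0}^k\frac{e(S_r)}d-d\Big)\ \ge\ 4^{-k}\,\frac{\rho d^2}2.$$
The first inequality uses $e(S_0)\le d|S_0|$, and the second uses (3) and $d=2/\rho$. The relative loss is at least $16^{-k}\rho/2=e^{-O(k)}$. ∎

## 4 Matching and Gross Substitutes Buyers

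**Theorem 4.1.** The $(1-\epsilon)$-competition complexity is $\Theta\big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\big)$ for unweighted bipartite matching, for unit-demand buyers, and for GS buyers.

The theorem follows from Lemmas 4.4 and 4.5.

### 4.1 Gross Substitutes Buyers: Algorithm

Let $k=4s$, where $s$ is a sufficiently large multiple of $4$. Set $d=\lfloor s^{1/4}\rfloor$ and $\delta=s^{-1/2}$.

The *reference market* has two copies of each buyer, and we call its $2n$ positions *seats*. For each realization, fix an optimal allocation $(B_a)$ of all items. For $j\in B_a$, let $\mu_j=v_a(j\mid B_a-j)$. The reserve price $\theta_j$ is the $(1/d)$-quantile of $\mu_j$.

We first bound the value above the reserves by the gain from competition.

**Lemma 4.1.** We have $\theta(J)\le4\,\mathrm{OPT}_1$ and $\mathrm{OPT}_4-\theta(J)\le2(d+1)(\mathrm{OPT}_4-\mathrm{OPT}_1)$.

*Proof.* Let $P=\sum_j\mathbb E[\mu_j]$. By submodularity, $v_a(S)\ge\mu(S)$ for every $S\subseteq B_a$. Hence $P\le\mathrm{OPT}_2$, and the first claim follows from (2).

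Take prices $p$ from (G1), and let $u_a=v_a(B_a)-p(B_a)$. Then $\mu_j\ge p_j$. The reference market consists of two copies of the original market, and the optimum of each is at most $p(J)$ plus the sum of its $u_a$'s. So these two optima sum to at most $p(J)+\sum_av_a(B_a)$. Taking expectations gives $P\ge2\,\mathrm{OPT}_1-\mathrm{OPT}_2$, and thus
$$\mathrm{OPT}_4-P\le2(\mathrm{OPT}_4-\mathrm{OPT}_1).\tag{4}$$

Now draw a second reference market, with marginals $\mu'$. Give each item to its owner in the market where its marginal is larger. This shows that $\mathrm{OPT}_4\ge\sum_j\mathbb E[\max\{\mu_j,\mu'_j\}]$. By (2),
$$P-\theta(J)\le\sum_j\mathbb E[(\mu_j-\theta_j)^+]\le d\sum_j\mathbb E[(\mu_j-\mu_j')^+]\le d\,(\mathrm{OPT}_4-P).$$
Adding $\mathrm{OPT}_4-P$ to both sides and applying (4) proves the second claim. ∎

**Lists.** Call a bundle $I$ *firm* for $v$ if $v(j\mid I-j)\ge\theta_j$ for all $j\in I$. To draw a *sample bundle* for $v$ in seat $a$, place $v$ in that seat, sample the other seats afresh, and take $\{j\in B_a:\mu_j\ge\theta_j\}$. By submodularity, this bundle is firm.

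The *list* of a copy of buyer $i$ is the union of $2d$ sample bundles for her valuation, $d$ for each of the two seats of $i$.

**Lemma 4.2.** Take one independent copy of each buyer, and fix an item $j$. The probability that no list contains $j$ is at most $d^{-1/4}$. The expected number of lists containing $j$ is at most $d$.

*Proof.* Let $x_a=\Pr[j\in B_a,\ \mu_j\ge\theta_j\mid v_a]$. Since $\sum_a\mathbb E[x_a]\le1$, a union bound gives the second claim.

Let $y_a=1-\mathbb E[(1-x_a)^d]$ and $z=\prod_a(1-y_a)$. Draw a reference market, and then draw $d$ sample bundles for each $v_a$ in its own seat. With probability $z$, all these bundles miss $j$. When they do, either $\mu_j<\theta_j$, or some seat wins $j$ with $\mu_j\ge\theta_j$ while its own samples miss $j$. If $z>0$, this gives
$$z\le\frac1d+\sum_a\mathbb E[x_a(1-x_a)^d]\le\frac1d+\frac1d\sum_ay_a\le\frac{1+\ln(1/z)}d,$$
where the second inequality uses $dx(1-x)^d\le1-(1-x)^d$. It follows that $z\le(1+\ln d)/d\le d^{-1/2}$ for large $d$.

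The list of a copy of $i$ misses $j$ with probability at most $1-y_a$, for each of the two seats $a$ of $i$. So all lists miss $j$ with probability at most $\sqrt z\le d^{-1/4}$. ∎

The next lemma resolves conflicts between lists. It holds for any fixed order.

**Lemma 4.3.** Consider a sequence of rounds, fixed in advance and revealed online. Each round is labeled A or B, and presents a GS valuation $v$ and a list that is a union of $2d$ bundles firm for $v$. There is a randomized online rule by which each round claims a bundle, such that:

1. Every subset $S$ of a round's claim satisfies $v(S)\ge\theta(S)$.
2. An item listed in at least $s/2$ rounds of each label is never claimed with probability at most $s^{-\Omega(s)}$.

*Proof.* Let $b=4d\delta\le4s^{-1/4}$. A *$\delta$-random* subset contains each item independently with probability $\delta$.

**Ordering a list.** We first show that a list can be ordered so that every item $j$, with set of predecessors $P_j$, satisfies
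$$\Pr[v(j\mid R\cap P_j)<\theta_j]\le b\quad\text{for a $\delta$-random }R\subseteq J.\tag{5}$$

Let $S$ be a nonempty subset of the list, and let $X\subseteq S$. At most $2d|X|$ items $j\in S\setminus X$ have $v(j\mid X)<\theta_j$. Otherwise one firm bundle $I$ would contain a set $Y$ of more than $|X|$ such items. By (G2), some $j\in Y$ would then satisfy
$$v(j\mid X)\ge v(j\mid Y-j)\ge v(j\mid I-j)\ge\theta_j,$$
a contradiction. Averaging over a $\delta$-random $X\subseteq S$ gives
$$(1-\delta)\sum_{j\in S}\Pr[v(j\mid X-j)<\theta_j]\le2d\delta|S|.$$
So for some $j\in S$ this probability is at most $b$. Starting from the whole list, place such an item last and recurse on the rest. This proves (5).

**The rule.** Give each item its own sequence of independent coins, each showing heads with probability $\delta$, and toss them in advance. Let $U$ be the set of items whose first $s/4$ coins all show tails. Items belong to $U$ independently, each with probability $(1-\delta)^{s/4}\le\delta$.

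Each round scans its list in the above order and builds its claim $X$ from the empty set. An item $j$ is *blocked* if $v(j\mid X)<\theta_j$ when it is scanned.

- In an A-round, an unblocked item that no earlier A-round claimed reads its next unread coin. It joins $X$ if the coin shows heads.
- In a B-round, an unblocked item joins $X$ if it belongs to $U$ and no earlier B-round claimed it.

Property 1 follows from submodularity. For property 2, fix $j$ and consider the first $s/2$ rounds of each label that list it.

**A-rounds.** For each A-round, define a set $R$ as follows. An item that reads a coin in this round belongs to $R$ if the coin shows heads. Every other item belongs to $R$ according to a fresh auxiliary coin of the same bias. No coin is read twice, so these sets are independent and $\delta$-random.

Each claim is contained in its round's set $R$. By submodularity, $j$ can therefore be blocked only if the event in (5) occurs. Hence $j$ is blocked in at least $s/4$ of its $s/2$ rounds with probability at most $2^{s/2}b^{s/4}$. Otherwise, either $j$ is claimed, or it reads at least $s/4$ tails and so belongs to $U$.

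**B-rounds.** Suppose that $j\in U$ and no B-round claims it. Then in each of its $s/2$ B-rounds, $j$ is blocked by a subset of $U\cap P_j$ claimed in that round. These subsets are pairwise disjoint. The events in (5) are upward closed in $R$, so each has probability at most $b$ for the sparser set $U$. By Theorem 2.1, this case has probability at most $b^{s/2}$.

The total failure probability is at most $2^{s/2}b^{s/4}+b^{s/2}=s^{-\Omega(s)}$. ∎

**Lemma 4.4.** For GS buyers and $k$ as above, there is an online algorithm with $\mathbb E[\mathrm{ALG}]\ge(1-k^{-\Omega(k)})\mathrm{OPT}_1$.

*Proof.* Let $t_0=k^{-1/2}$. The algorithm has two parts.

1. On the first $2s$ copies of each buyer, run Lemma 3.1 with $\ell=4$ and reserves $\theta$.
2. Treat copies $2s+1,\dots,3s$ of each buyer as A-rounds, and copies $3s+1,\dots,4s$ as B-rounds. Compute their claims by Lemma 4.3, regardless of what has been sold. Such a copy receives the unsold items of her claim if she arrives at or after $t_0$, and nothing otherwise.

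The second part sells nothing before $t_0$, so it does not affect the first. An item $j$ can remain unsold for only three reasons.

- It is listed in fewer than $s/2$ rounds of some label. Applying Lemma 4.2 independently to each copy number bounds this probability by $2\cdot2^sd^{-s/8}$.
- It is listed often enough but is never claimed. By Lemma 4.3, this has probability $s^{-\Omega(s)}$.
- It is listed in a round before $t_0$. By (1) and Lemma 4.2, this has probability at most $2sd(4t_0)^{k/2}$.

Thus each item remains unsold with probability at most some $f=k^{-\Omega(k)}$. In the second part, each buyer's value is at least the total reserve of the items she receives. Therefore
$$\mathbb E[\mathrm{ALG}]\ge(1-\gamma)(\mathrm{OPT}_4-\theta(J))+(1-f)\theta(J)=\mathrm{OPT}_4-\gamma(\mathrm{OPT}_4-\theta(J))-f\theta(J).$$
For large $k$, we have $\gamma=e^{-\sqrt k/8}+k(4t_0)^{k/2}\le\frac1{2(d+1)}$. By Lemma 4.1, the right side is then at least $(1-4f)\mathrm{OPT}_1$. ∎

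### 4.2 Bipartite Matching: Hardness

**Lemma 4.5.** For every $k$ there is an unweighted matching instance with at most $2k$ items on which every online algorithm with $k$ copies loses at least a $(4ek^2)^{-k}/(2k)$ fraction of $\mathrm{OPT}_1$.

*Proof.* Choose $m=2^h$ with $k<m\le2k$. The items are the leaves of a complete binary tree of height $h$. Each internal node is a buyer. She picks one of her two children uniformly at random and is adjacent to all leaves under that child. One more buyer, the *universal* buyer, is adjacent to all leaves.

The prophet always has a perfect matching. Indeed, by induction, the buyers within any subtree can cover all but one of its leaves: the two child subtrees leave one leaf each, and the buyer at the top takes the one on her chosen side. The universal buyer takes the last leaf. Thus $\mathrm{OPT}_1=m$.

We may assume that the algorithm gives each buyer at most one item. With probability $\binom{mk}{k}^{-1}\ge(em)^{-k}$, the $k$ copies of the universal buyer come first. Since $k<m$, they leave some leaf $j$ unsold. With conditional probability $2^{-hk}=m^{-k}$, every copy of every ancestor of $j$ picks the child away from $j$. Then $j$ cannot be matched. The relative loss is at least $(em^2)^{-k}/m$. ∎

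## 5 Matroids

**Theorem 5.1.** The $(1-\epsilon)$-competition complexity of matroid selection is $\Theta(\sqrt{\ln(1/\epsilon)})$. The upper bound is attained by an algorithm that sets a threshold for each arriving copy before seeing its value.

### 5.1 Matroids: Algorithm

Let $k=2s$, where $s$ is even and sufficiently large. The first $s$ copies of each element are *regular*, and the last $s$ are *backups*. Set
$$t_0=\frac1{16},\qquad L=\frac12e^{s/128},\qquad \beta(t)=e^{-s(t_0-t)^+/8}.$$
Thus $\beta$ increases from $1/(2L)$ at time $0$ to $1$ at time $t_0$. A backup is *early* if it arrives before $t_0$.

Throughout, $V$ denotes a fresh sample of all $n$ values, and $Z$ denotes the coordinatewise maximum of two further independent samples. We write $\vee$ for coordinatewise maximum. The reserve $\theta_i$ is the $(1/L)$-quantile of $c_i(Z)$.

**Prices.** For an independent set $A$, define
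$$W(A)=\mathrm{opt}(\theta\mid A),\qquad R(A)=\mathbb E[\mathrm{opt}(Z\vee\theta\mid A)],\qquad G(A)=R(A)-W(A)\ge0.$$
Here $W$ is the reserve value still available, and $G$ is the expected value above the reserves. Let $\Psi_t(A)=R(A)-\beta(t)G(A)$. The price of $i\notin\mathrm{span}(A)$ is
$$p_i(t,A)=\Psi_t(A)-\Psi_t(A+i)=\beta(t)\,c_i(\theta\mid A)+(1-\beta(t))\,\mathbb E[c_i(Z\vee\theta\mid A)].$$
In particular,
$$\theta_i\le p_i(t,A)\le\mathbb E[c_i(Z\vee\theta\mid A)].\tag{6}$$

**The test for early backups.** Order the pairs (value, element) lexicographically by $\succ$. Say that $(v,i)$ *wins against $w$ given $A$* if
$$i\notin\mathrm{span}\big(A\cup\{\theta>v\}\cup\{e\ne i:(w_e,e)\succ(v,i)\}\big).$$
Let $u_i(v,A)$ be the probability that $(v,i)$ wins against $V$ given $A$. It is nondecreasing in $v$ and nonincreasing in $A$.

**The algorithm.** Let $A_t$ be the set accepted strictly before time $t$. Suppose a copy of $i$ arrives at time $t$ with value $v$. If $i\in\mathrm{span}(A_t)$, reject it. Otherwise:

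1. If it is an early backup, accept it if and only if $u_i(v,A_t)\ge1/L$.
2. If it is not, accept it if and only if $v\ge p_i(t,A_t)$.

Both rules are threshold rules. Let $\Phi_t$ be the value accepted before $t$, plus $\Psi_t(A_t)$. Then
$$\Phi_1=\mathrm{ALG}+W(A_1).\tag{7}$$
We show that $\Phi$ starts at or above $\mathrm{OPT}_1$, that it does not decrease in expectation, and that $\mathbb E[W(A_1)]$ is tiny.

**Lemma 5.1.** We have $W(\emptyset)\le4\,\mathrm{OPT}_1$ and $\Phi_0\ge\mathrm{OPT}_1$.

*Proof.* By (2), $\theta_i\le2\,\mathbb E[c_i(Z)]$. So (M2) gives $W(\emptyset)\le2\,\mathrm{OPT}_2\le4\,\mathrm{OPT}_1$. Also by (2),
$$G(\emptyset)\le\sum_i\mathbb E[(Z_i-\theta_i)^+]\le2\sum_i\mathbb E[(V_i-\theta_i)^+]\le2L\sum_i\mathbb E[(V_i-c_i(Z))^+].$$

Build $Z$ from its first sample by adding the second sample one coordinate at a time. At step $i$, the current vector is at most $Z$ and is independent of the value being added. By (M1), this step raises the expected optimum by at least $\mathbb E[(V_i-c_i(Z))^+]$. The total increase is $\mathrm{OPT}_2-\mathrm{OPT}_1$, so
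$$G(\emptyset)\le2L(\mathrm{OPT}_2-\mathrm{OPT}_1).$$
Since $R(\emptyset)\ge\mathrm{OPT}_2$, we get $\Phi_0=R(\emptyset)-G(\emptyset)/(2L)\ge\mathrm{OPT}_1$. ∎

The next lemma says that the accepted set reveals little about the other elements. The *record* of an element consists of the times and values of all its copies. Let $Y_e$ be the largest value among the backups of $e$, including those that have already arrived.

**Lemma 5.2.** Fix $t\le t_0$. Condition on $A_t=S$ and on the records of the elements of $S$. Then the records of the other elements are independent, and for each $e\notin S$:

1. The probability that $N_e(t)\ge s$ is at most $3^{-s}$.
2. $Y_e$ stochastically dominates the maximum of $s/2$ independent draws from $F_e$.

The same holds for the remaining elements if all copies of one element are withheld and the rules are left unchanged.

*Proof.* Fix the records of $S$, and run the algorithm on these records alone, obtaining sets $S_\tau$. For $e\notin S$, let $D_e$ be the event that no copy of $e$ arriving at a time $\tau<t$ would be accepted given $S_\tau$. This event depends only on the record of $e$.

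A rejection has no effect on decisions about other elements. Hence $A_t=S$ if and only if $S_t=S$ and all the events $D_e$ occur. The conditioning therefore leaves the records outside $S$ independent, with that of $e$ conditioned on $D_e$.

Let $a=\Pr[D_e,\ N_e(t)<s]$ and $\eta=\Pr[N_e(t)\ge s]$. Since $N_e(t)=0$ implies $D_e$, we have $a\ge(15/16)^{2s}$. By (1), $\eta\le4^{-s}$. So $\eta/a\le(64/225)^s\le3^{-s}$, which proves the first claim.

Both events defining $a$ and $\eta$ are independent of the backup values of $e$. With $q=F_e(x)^s$, it follows that
$$\Pr[D_e,\ Y_e\le x]\le q(a+\eta)\le2qa,\qquad \Pr[D_e,\ Y_e>x]\ge(1-q)a.$$
Hence $\Pr[Y_e\le x\mid D_e]\le\frac{2q}{1+q}\le\sqrt q$, which proves the second claim. Withholding an element changes nothing in this argument. ∎

**Lemma 5.3.** $\mathbb E[\Phi_1]\ge\Phi_0$.

*Proof.* Accepting a copy of $i$ with value $v$ changes $\Phi$ by $v-p_i(t,A_t)$. After $t_0$, this change is nonnegative and $\beta$ is constant, so $\Phi$ does not decrease. Before $t_0$, $\Phi$ also falls between arrivals, at rate $\frac s8\beta(t)G(A_t)$.

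Fix $t<t_0$ and $A$, and abbreviate $\beta=\beta(t)$ and $p_i=p_i(t,A)$. All sums below are over $i\notin\mathrm{span}(A)$. A regular copy of $i$ raises $\Phi$ in expectation by $g_i$, and a backup lowers it in expectation by at most $h_i$, where
$$g_i=\mathbb E[(V_i-p_i)^+],\qquad h_i=\mathbb E\big[(p_i-V_i)^+\,\mathbf 1[u_i(V_i,A)\ge1/L]\big].$$

**Regular copies.** Let $B$ attain $\mathrm{opt}(Z\vee\theta\mid A)$. By (M2), $\sum_{i\in B}p_i\le\Psi_t(A)$ for every realization of $B$. By (6), $(Z_i-p_i)^+\ge\max\{Z_i,\theta_i\}-p_i$. Thus
$$2\sum_ig_i\ge\sum_i\mathbb E[(Z_i-p_i)^+]\ge R(A)-\Psi_t(A)=\beta\,G(A).\tag{8}$$

**Backups.** Let $Q$ be the set of elements $i$ such that $(V_i,i)$ wins against $V$ given $A$. Using $\mathbf 1[u\ge1/L]\le Lu$, and then (6) and Jensen's inequality,
$$\sum_ih_i\le L\,\mathbb E\sum_{i\in Q}\big(c_i(Z\vee\theta\mid A)-V_i\big)^+=L\,\mathbb E\int_0^\infty\big|\{i\in Q:V_i<x\le c_i(Z\vee\theta\mid A)\}\big|\,dx.$$

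Fix $x$, and list the counted elements in decreasing $\succ$ order. By the definition of winning, each lies outside the span of $A$, $\{\theta\ge x\}$ and its predecessors. All of them lie in the span of $A\cup\{Z\vee\theta\ge x\}$. Their number is therefore at most $r(\{Z\vee\theta\ge x\}\mid A)-r(\{\theta\ge x\}\mid A)$. Integrating gives
$$\sum_ih_i\le L\,G(A).\tag{9}$$

**Combining the two.** If $N_i(t)<s$, the next copy of $i$ is regular and has intensity at least $s$. Otherwise any further copy is a backup, with intensity at most $2s$. Given $A_t$, Lemma 5.2 bounds the probability of the second case by $3^{-s}\le1/2$. By (8) and (9), for almost every $t<t_0$,
$$\frac{d}{dt}\mathbb E[\Phi_t]\ \ge\ \Big(-\frac{s\beta}8+\frac s2\cdot\frac\beta2-2s\,3^{-s}L\Big)\mathbb E[G(A_t)]\ \ge\ 0.$$
The last inequality holds because $\beta\ge1/(2L)$ and $32L^2=8e^{s/64}\le3^s$. ∎

**Lemma 5.4.** $\mathbb E[W(A_1)]\le(sL+4)\,L^{-s/2}\,\mathrm{OPT}_1$.

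*Proof.* We charge the remaining reserve value to two rare events.

Call a backup *regretted* if rule 1 rejects it, at some time $t$, although its pair $(v,i)$ wins against $Y$ given $A_t$. Fix a basis $B$ of maximum $\theta$-weight, and call $b\in B$ *missed* if $c_b(Y)<\theta_b$.

**Regretted copies.** Fix the record of $i$, and consider an early backup of $i$ with value $v$ and time $t$. If it is regretted, then $i\notin A_t$. So $A_t$ equals the set $A'_t$ obtained when all copies of $i$ are withheld. That run is independent of the record of $i$.

Condition on $A'_t=S$ and on the records of $S$. Regret requires $u_i(v,S)<1/L$, and it requires $(v,i)$ to win against $Y$ given $S$. The latter event is decreasing in $Y$ and depends only on coordinates outside $S+i$. Moreover, winning against the coordinatewise maximum of $s/2$ samples implies winning against each of them. By Lemma 5.2, the conditional probability of regret is at most
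$$\mathbf 1[u_i(v,S)<1/L]\cdot u_i(v,S)^{s/2}\le L^{1-s/2}\,u_i(v,\emptyset).$$
Summing over all backups, the expected total value of regretted copies is at most
$$sL^{1-s/2}\sum_i\mathbb E[V_i\,u_i(V_i,\emptyset)]\le sL^{1-s/2}\,\mathrm{OPT}_1.\tag{10}$$
Here we used that the elements $i$ for which $(V_i,i)$ wins against $V$ form an independent set.

**Missed elements.** Unconditionally, $Y$ is the coordinatewise maximum of $s/2$ independent copies of $Z$. By (2), each $b\in B$ is missed with probability at most $L^{-s/2}$. By Lemma 5.1, the expected total reserve of the missed elements is at most
$$L^{-s/2}\,W(\emptyset)\le4L^{-s/2}\,\mathrm{OPT}_1.\tag{11}$$

**The charging.** Fix $x>0$. Let $C$ be the span of $A_1$, the elements with a regretted copy of value at least $x$, and the missed elements with reserve at least $x$. We show that $\{\theta\ge x\}\subseteq C$.

First, for every $y\ge x$,
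$$\{Y\ge y\}\subseteq\mathrm{span}(C\cup\{\theta>y\}).\tag{12}$$
We prove this by induction in decreasing order of $(Y_e,e)$. If $e\in\mathrm{span}(A_1)$, there is nothing to prove. Otherwise a backup of $e$ with value $Y_e$ was rejected by rule 1 or rule 2, at some time $t$. There are three cases.

- Rule 2 rejected it. Then $t\ge t_0$ and $Y_e<c_e(\theta\mid A_t)$, so $A_t\cup\{\theta>Y_e\}$ spans $e$.
- It is regretted. Then $e\in C$.
- Rule 1 rejected it and it is not regretted. Then $e$ is spanned by $A_t$, $\{\theta>Y_e\}$ and elements that are earlier in the induction.

This proves (12).

Now go through the elements $b\in B$ with $\theta_b\ge x$ in decreasing order of reserve. Since $B$ has maximum weight, its elements of reserve greater than $\theta_b$ span $\{\theta>\theta_b\}$. By induction, this set lies in $C$. If $b$ is missed, then $b\in C$ by definition. Otherwise $\{Y\ge\theta_b\}$ spans $b$, and (12) gives $b\in C$. Hence $\{\theta\ge x\}\subseteq C$.

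It follows that $r(\{\theta\ge x\}\mid A_1)$ is at most the number of regretted copies of value at least $x$, plus the number of missed elements of reserve at least $x$. Integrating over $x$ and applying (10) and (11) proves the lemma. ∎

By (7) and Lemmas 5.1, 5.3 and 5.4,
$$\mathbb E[\mathrm{ALG}]\ge\big(1-(sL+4)L^{-s/2}\big)\mathrm{OPT}_1=\big(1-e^{-\Omega(k^2)}\big)\mathrm{OPT}_1.$$
This proves the upper bound in Theorem 5.1.

**Remark 5.1 (Revenue).** Suppose the elements are buyers with regular value distributions. Run the algorithm on the nonnegative parts of their virtual values, and translate each threshold into a posted price. When the rule would accept even weight zero, post the monopoly reserve and treat the element as accepted whether or not the buyer purchases. Expected revenue equals expected virtual surplus [24]. So sequential posted prices on $O(\sqrt{\ln(1/\epsilon)})$ randomly ordered copies earn a $(1-\epsilon)$ fraction of the optimal auction revenue of the original matroid market.

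### 5.2 Matroids: Hardness

Selection in a matroid of rank one is the single-item problem. For that problem, Ezra and Garbuz [14, Theorem 5.1] prove that general online algorithms need $\Omega(\sqrt{\ln(1/\epsilon)})$ copies. This completes the proof of Theorem 5.1.

## References

[1] S. Ahmadian, E. Cohen, M. Roghani. Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161, 2026.

[2] Y. Azar, I. Biran. Competition complexity of min-prophet inequalities. arXiv:2611.39782, 2026.

[3] S. Behnezhad, M. Derakhshan, M. Hajiaghayi. Stochastic matching with few queries: $(1-\epsilon)$ approximation. STOC, 2020.

[4] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 1985.

[5] G. Blanc, M. Charikar. Multiway online correlated selection. FOCS, 2021.

[6] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, V. Verdugo. The competition complexity of prophet inequalities. arXiv:2402.11084, 2024.

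[7] J. Brustle, J. Correa, P. Dütting, V. Verdugo. The competition complexity of dynamic pricing. *Mathematics of Operations Research*, 2024.

[8] J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.

[9] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

[10] S. Ehsani, M. Hajiaghayi, T. Kesselheim, S. Singla. Prophet secretary for combinatorial auctions and matroids. SODA, 2018.

[11] H. Esfandiari, M. Hajiaghayi. Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

[12] H. Esfandiari, M. Hajiaghayi, V. Liaghat, M. Monemizadeh. Prophet secretary. *SIAM Journal on Discrete Mathematics*, 2017.

[13] T. Ezra, M. Feldman, N. Gravin, Z. G. Tang. Prophet matching with general arrivals. *Mathematics of Operations Research*, 2022.

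[14] T. Ezra, T. Garbuz. The competition complexity of prophet secretary. arXiv:2411.10892, 2024.

[15] T. Ezra, T. Garbuz. The competition complexity of prophet inequalities with correlations. Preprint, 2024.

[16] S. Fujishige, Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 2003.

[17] R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, Y. Zhong. Improved online correlated selection. FOCS, 2021.

[18] F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 1999.

[19] A. Kelso, V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[20] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC, 2012.

[21] J. Kong, K. Murthy. Multiunit i.i.d. prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.

[22] B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.

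[23] K. Murota. Discrete convex analysis: A tool for economics and game theory. *Journal of Mechanism and Institution Design*, 2016. Revised version: arXiv:2212.03598.

[24] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[25] M. Naor. A lower bound on probabilistic algorithms for distributive ring coloring. *SIAM Journal on Discrete Mathematics*, 1991.
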